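# Minimax Flow over Acyclic Networks: A Counting Proof that Consensus Implies Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flow network with adjustable suppliers and fixed demands, the minimax flow problem asks for the supplies that minimize the largest ratio of flow to capacity on the controllable edges. Coraggio, Jafarpour, Bullo and di Bernardo showed that, on an acyclic graph, a flow is optimal whenever all suppliers have the same maximum downstream flow. We give a short, self-contained proof of this theorem, replacing their analysis of consumer clusters with the fact that deleting $h$ edges from a tree leaves $h+1$ pieces. In the same setting, the proof also shows that the spread of the suppliers' maximum downstream flows bounds the optimality gap.

## 1 Introduction

#### *Problem description and motivation*

Power and water distribution systems carry a commodity from suppliers to consumers along lines of limited capacity. When several suppliers are available, it is natural to divide the demand among them so that the most loaded line is as far as possible from failure. This is the minimax flow problem.

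Although the objective involves the whole network, on acyclic graphs optimality can be certified by comparing one number per supplier. This number, the *maximum downstream flow*, is the largest load that the supplier can reach by following the flow along controllable edges. The main theorem of Coraggio, Jafarpour, Bullo and di Bernardo [1, Theorem 4.6] states that a flow is optimal if these numbers coincide. It is the basis of their distributed controller for microgrids. In this paper, we derive it from the pigeonhole principle.

#### *Literature on minimax flows*

Centralized algorithms for the minimax transportation problem are given in [2]. The usual way to bound the largest load from below is to divide the demand of a vertex set by the capacity of its boundary. This is the elementary direction of the theorems of Ford and Fulkerson [3] and Gale [4]; see [5] for its formulation in terms of congestion. The bound does not say which set to use, and finding one from the consensus hypothesis is the main difficulty of the theorem.

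The only earlier proof that we know is the one in [1]. It first shows that every controllable edge carrying flow is downstream of a supplier (Lemma 4.2). It then introduces *consumer clusters*, through four conditions involving the suppliers' *maximum downstream edges*, and singles out the *critical* clusters (Definitions 4.3 and 4.4). A critical cluster is shown to exist by a case analysis that would otherwise generate infinitely many distinct clusters (Lemma 4.5). Finally, an auxiliary minimax problem is solved on the boundary of that cluster.

#### *Contributions*

For acyclic networks with fixed demands:

1. we prove the theorem of [1] in full, using a single count in place of the maximum downstream edges, both notions of cluster, and the existence lemma;
2. we obtain from the same argument a bound on the optimality gap that holds away from consensus.

We keep the overall plan of [1], which is to express the cost through the maximum downstream flows and then exhibit a set of consumers fed only by bottleneck edges. The first identity in Theorem 4.2 below is also from [1]; we reprove it by tracing flow backwards, as in standard path decomposition. Our count is a form of the folklore fact that every oriented finite tree has a sink, familiar from the theory of tree decompositions [6, Chapter 12]. What is new here is its use to produce the required set of consumers in one step. No result from the references is used in the proof.

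## 2 Review of flow networks

#### *Notation and graph theory*

By convention, a maximum over the empty set is $0$. Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a finite undirected acyclic graph. The *tail* of a directed edge $(i,j)$ is $i$. For $\{i,j\}\in\mathcal E$, we write $\mathcal H_{ij}$ for the set of vertices that remain connected to $j$ when $\{i,j\}$ is deleted. The *boundary* of $\mathcal C\subseteq\mathcal V$, oriented inwards, is

$$\partial\mathcal C\triangleq\{(i,j)\mid \{i,j\}\in\mathcal E,\ i\notin\mathcal C,\ j\in\mathcal C\}.$$

#### *Commodity and flows*

The vertices are partitioned into a nonempty set $\mathcal V_{\rm s}$ of *suppliers* and a set $\mathcal V_{\rm c}$ of *consumers*. Vertex $i$ injects an amount $m_i$ of commodity. At the consumers, the values $m_i\le 0$ are fixed once and for all. The supplies $\mathbf m_{\rm s}=[m_i]_{i\in\mathcal V_{\rm s}}$ may vary.

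A *flow* $\mathbf f$ assigns real numbers $f_{ij}=-f_{ji}$ to the edges so that, for some choice of supplies,

$$\sum_{j:\{i,j\}\in\mathcal E} f_{ij}=m_i,\qquad \forall i\in\mathcal V. \tag{2.1}$$

When (2.1) is summed over a set $\mathcal C$, the internal edges cancel, leaving

$$\sum_{(i,j)\in\partial\mathcal C} f_{ij}=-\sum_{k\in\mathcal C}m_k. \tag{2.2}$$

In particular, *all flows deliver the same net amount to a given set of consumers*. Taking $\mathcal C=\mathcal H_{ij}$ also shows that the supplies determine the flow, so optimizing over supplies is the same as optimizing over flows.

Each edge has a *capacity* $\bar f_{ij}=\bar f_{ji}>0$, and its *load* under $\mathbf f$ is $|f_{ij}|/\bar f_{ij}$.

## 3 Problem formulation

The definitions in this section, and Definition 4.1, are those of [1].

### 3.1 Minimax flow problem

Let $\mathcal E_{\rm cf}\subseteq\mathcal E$ be the set of controllable edges, specified in Section 3.2.

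**Definition 3.1** (Flow safety margin). The *flow safety margin* of a flow $\mathbf f$ is

$$J(\mathbf f)\triangleq\max_{\{i,j\}\in\mathcal E_{\rm cf}}\frac{|f_{ij}|}{\bar f_{ij}}.$$

**Problem 3.2** (Minimax flow problem). Given positive vectors $\mathbf m_{\min}$ and $\mathbf m_{\max}$, call a flow *feasible* if $\mathbf m_{\min}\le\mathbf m_{\rm s}\le\mathbf m_{\max}$ and $|f_{ij}|<\bar f_{ij}$ on every edge. Minimize $J$ over the feasible flows.

The constraint $\sum_i m_i=0$, listed separately in [1], is the case $\mathcal C=\mathcal V$ of (2.2).

### 3.2 Edges with controllable flows

An edge $\{i,j\}$ is *controllable* if each of its two sides, $\mathcal H_{ij}$ and $\mathcal H_{ji}$, contains a supplier. By (2.2), the flow on any other edge is fixed by the demands.

A flow $\mathbf f$ orients the edges that it uses. We write

$$\vec{\mathcal E}\triangleq\{(i,j)\mid \{i,j\}\in\mathcal E,\ f_{ij}>0\},\qquad \vec{\mathcal E}_{\rm cf}\triangleq\{(i,j)\in\vec{\mathcal E}\mid\{i,j\}\in\mathcal E_{\rm cf}\}.$$

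## 4 Consensus and optimality in the minimax flow problem

**Definition 4.1** (Maximum downstream flow). Given a flow $\mathbf f$, the *maximum downstream flow* $\phi_i$ of a vertex $i$ is the largest load of an edge lying on a directed path in $\vec{\mathcal E}_{\rm cf}$ that starts at $i$.

We can now state the main result. Its assertion about consensus is [1, Theorem 4.6].

**Theorem 4.2** (Consensus implies optimality). *In an acyclic flow network, let $\mathbf f$ be a flow with maximum downstream flows $\phi_i$, and let $\mathbf g$ be any flow meeting the same demands. Then*

$$J(\mathbf f)=\max_{i\in\mathcal V_{\rm s}}\phi_i,\qquad J(\mathbf g)\ge\min_{i\in\mathcal V_{\rm s}}\phi_i. \tag{4.1}$$

*Hence, if $\phi_i=\phi^*$ for all $i\in\mathcal V_{\rm s}$, then $J(\mathbf f)=\phi^*\le J(\mathbf g)$. In that case $\mathbf f$ minimizes $J$ over all choices of supplies and, if feasible, solves Problem 3.2.*

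*Proof.* Loads and directions refer to $\mathbf f$.

*The identity.* Clearly $0\le\phi_i\le J(\mathbf f)$ for all $i$, so assume $J(\mathbf f)>0$. Take $(j,k)\in\vec{\mathcal E}_{\rm cf}$ of load $J(\mathbf f)$, and a longest directed path in $\vec{\mathcal E}$ whose last edge is $(j,k)$. Its first vertex $i$ sends flow and, by maximality and acyclicity, receives none. Thus $m_i>0$, and $i$ is a supplier. Each edge of the path is controllable, since it has $i$ on one side and a supplier of $\mathcal H_{jk}$ on the other. Hence $\phi_i=J(\mathbf f)$.

*The inequality.* Let $\lambda\triangleq\min_{i\in\mathcal V_{\rm s}}\phi_i$, which we may assume to be positive. Call an edge of $\vec{\mathcal E}_{\rm cf}$ *heavy* if its load is at least $\lambda$. Let $\mathcal T$ be a connected component of $\mathcal G$ that contains a supplier. Deleting the $h$ heavy edges of the tree $\mathcal T$ leaves $h+1$ pieces, so **some piece $\mathcal C$ contains no tail of a heavy edge**.

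Every edge joining $\mathcal C$ to the rest of the graph was deleted, so it is heavy and points into $\mathcal C$. A directed path starting in $\mathcal C$ therefore stays in $\mathcal C$ and uses no heavy edge. Thus $\phi_i<\lambda$ for all $i\in\mathcal C$, and so $\mathcal C$ contains only consumers. By (2.2), $\mathbf f$ and $\mathbf g$ deliver the same net amount to $\mathcal C$. As heavy edges are controllable,

$$\lambda\sum_{(i,j)\in\partial\mathcal C}\bar f_{ij}\ \le\sum_{(i,j)\in\partial\mathcal C}f_{ij}\ =\sum_{(i,j)\in\partial\mathcal C}g_{ij}\ \le\ J(\mathbf g)\sum_{(i,j)\in\partial\mathcal C}\bar f_{ij}.$$

Since $\mathcal T$ is connected and has a supplier outside $\mathcal C$, the boundary $\partial\mathcal C$ is nonempty. Dividing by its capacity gives $\lambda\le J(\mathbf g)$. ∎

A controller that reaches consensus only asymptotically needs a guarantee for approximate consensus. One follows at once.

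**Corollary 4.3** (Optimality gap). *In an acyclic flow network, let $\mathbf f$ be feasible, and let $J^*$ be the infimum of $J$ over the feasible flows. Then*

$$0\le J(\mathbf f)-J^*\le\max_{i\in\mathcal V_{\rm s}}\phi_i-\min_{i\in\mathcal V_{\rm s}}\phi_i.$$

*Proof.* The first inequality holds because $\mathbf f$ is feasible. For the second, take the infimum over feasible $\mathbf g$ in (4.1). ∎

**Example 4.4.** Consider the path $1-2-3-4-5$ with unit capacities, suppliers $1,3,5$, and injections $(0.4,-0.8,0.2,-0.1,0.3)$. The flow is

$$1\xrightarrow{\ 0.4\ }2\xleftarrow{\ 0.4\ }3\xleftarrow{\ 0.2\ }4\xleftarrow{\ 0.3\ }5,$$

so $\phi_1=\phi_3=\phi_5=0.4$. Deleting the heavy edges $(1,2)$ and $(3,2)$ leaves the pieces $\{1\}$, $\{2\}$ and $\{3,4,5\}$. The piece containing neither tail is $\mathcal C=\{2\}$. It must receive $0.8$ through a total capacity of $2$, so no flow has $J<0.4$.

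## 5 Conclusion

We gave a counting proof that, on acyclic networks with fixed demands, consensus of the suppliers' maximum downstream flows implies minimax optimality. Deleting the heavy edges leaves more pieces than tails, and a piece without a tail certifies the optimum. The same argument bounds the optimality gap when consensus is only approximate.

#### *Extension to cyclic graphs*

On a graph with cycles, deleting $h$ edges may leave fewer than $h+1$ pieces, and the theorem itself can fail. Take a triangle with suppliers $1,2$, a consumer with $m_3=-25$, and all edges counted as controllable. Let $\bar f_{23}=20$ and $\bar f_{12}=\bar f_{13}=100$. The flow $(f_{12},f_{23},f_{13})=(5,10,15)$ has $\phi_1=\phi_2=J=0.5$, whereas the flow $(7,9,16)$ has $J=0.45$. Both have positive supplies and even satisfy the loop law $f_{12}+f_{23}=f_{13}$. An extension to meshed networks would therefore need further hypotheses or, as suggested in [1], different quantities to balance.
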